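\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\TT}{\mathsf{T}}

\title{\textbf{Critical Sets and Saddle Branches of Two-layer Neural Networks from One Identity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Zhang and Luo on the geometry of critical sets of two-layer neural networks, and of their results on saddles. The proof rests on one identity, obtained by expanding the square in the loss. The identity turns criticality into a test on each neuron separately, from which the product structure of the branches can be read off. It also yields the dimension bound and the saddle branches at every non-global critical point, for arbitrary samples and without linear independence of neurons. We identify the degenerate cases in which the original statements need correction.
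\end{abstract}

\section{Introduction}

A function computed by a narrow neural network is computed by many parameters of a wider one, and some of these are critical points of the loss. Zhang, Zhang and Luo \cite{ZZL} studied such critical points for two-layer networks with an analytic non-polynomial activation. Their main theorem \cite[Theorem 5.1]{ZZL} divides the non-global critical points into branches and maps each branch to critical points of a narrower network. The closure of each fiber is a finite union of products $\bR^N\times M^l$, where $M$ is an analytic set of positive codimension. They deduce that whole branches consist of saddles.

Their argument is elementary, but it treats each assertion separately. It uses a linear independence lemma, coordinate computations of the gradient for each of two operators, explicit sequences for connectivity, and a block decomposition of the Hessian. We replace these steps by the identity \eqref{eq:id} below. The contributions are as follows.
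\begin{itemize}
\item[(a)] The identity gives a test for criticality, neuron by neuron. The properties of both operators, the product structure and the connectivity then follow with no further differentiation.
\item[(b)] The identity shows that $M$ has positive codimension unless the loss is already minimal over all widths. This takes linear independence out of the argument for non-global critical points. Each kind of saddle is then found by moving a single neuron.
\item[(c)] The main theorem is obtained for every analytic non-polynomial activation and all samples. As printed it needs four small repairs, listed in Remark \ref{rem:repairs}. Its informal version \cite[Theorem 3.1]{ZZL} overlooks a family of critical points; we give a counterexample and a corrected statement.
\end{itemize}

\section{Related Works}

\textbf{Structure of critical sets.} That duplicating a neuron preserves criticality goes back to Fukumizu and Amari \cite{FA}, and was developed into the Embedding Principle in \cite{EP}. \c{S}im\c{s}ek et al.\ \cite{Simsek} describe the parameters representing a given function, including groups of neurons that cancel, and connect them by using a spare neuron. Theorem \ref{thm:whole}(b) adapts their argument to critical points. The branches, the reduction operator and the set $M$ are due to \cite{ZZL}, and our parametrization of a fiber is theirs. The sequel \cite{ZZL2} proves that $M$ is a null set by linear independence, assuming that the inputs are non-zero and distinct up to sign. We know of no other proof of the structure theorem.

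\medskip
\textbf{Saddles and the residual.} The correlation $\tau$ of the residual with a trial neuron is a standard object. It certifies optimality in convex and mean-field formulations of training \cite{Bengio,CB}. The principle that a local minimum with an unused neuron is global appears, in other settings, in \cite{HV,Liang}. The Hessian of $\tau$ is, up to a scalar, the matrix used in \cite{FA}, the splitting matrix of \cite{LWW} and the inner Hessian of \cite{DLS}. The last paper classifies points obtained by splitting a neuron, and finds saddles when $\tau$ does not vanish identically near that neuron. Moving an unused neuron off $M$ to detect a saddle is the idea of \cite{ZZL}. We claim none of these ingredients as new. Our point is that the exact expansion in $\tau$ is enough to carry the whole proof.

\section{Main Results}

\subsection{Preliminaries}

Let $\sigma:\bR\to\bR$ be analytic and not a polynomial, and write $\sigma_w(x)=\sigma(w^\TT x)$ for $w,x\in\bR^d$. Fix samples $(x_i,y_i)_{i=1}^n$. A parameter of width $m\ge0$ is a list of neurons $\theta=(a_k,w_k)_{k=1}^m\in\bR^{(d+1)m}$. Its output and loss are
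\[
g_\theta=\sum_{k=1}^m a_k\sigma_{w_k},\qquad R(\theta)=\sum_{i=1}^n\big(g_\theta(x_i)-y_i\big)^2 .
\]
A neuron is \emph{active} if $a_k\neq0$ and \emph{silent} otherwise. A \emph{saddle} is a critical point that is not a local extremum. Let $R_*$ be the infimum of $R$ over all widths. If $\theta$ is not a global minimum at its own width, then $R(\theta)>R_*$.

Define
\[
\tau_\theta(w)=\sum_{i=1}^n\big(g_\theta(x_i)-y_i\big)\sigma(w^\TT x_i),\qquad
M_\theta=\{\tau_\theta=0\},\qquad S_\theta=\{\tau_\theta=0,\ \nabla\tau_\theta=0\}.
\]
\emph{These depend on $\theta$ only through its output.} Put $\|h\|^2=\sum_i h(x_i)^2$. For a parameter $\eta=(b_k,u_k)_k$ of any width, expanding the square gives
\begin{equation}\label{eq:id}
\boxed{\;R(\eta)-R(\theta)=2\sum_k b_k\tau_\theta(u_k)-2\sum_k a_k\tau_\theta(w_k)+\|g_\eta-g_\theta\|^2 .\;}
\end{equation}

\begin{lemma}[neuron test]\label{lem:test}
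For every parameter $\theta$ the following hold.
\begin{itemize}
\item[(a)] $\theta$ is critical if and only if all its input weights lie in $M_\theta$ and those of its active neurons lie in $S_\theta$.
\item[(b)] If $R(\theta)>R_*$, then $M_\theta$ is an analytic set of dimension at most $d-1$. If $R(\theta)=R_*$, then $M_\theta=\bR^d$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

In \cite{ZZL}, ``non-global'' is identified with ``of positive loss''. The conditions $R>R_*$ and $R>0$ agree when $R_*=0$, and the following standard fact shows that this holds for the samples considered in \cite[Lemma A.2]{ZZL} and \cite{ZZL2}. The proof of the main theorem does not use it.

\begin{lemma}\label{lem:ind}
If $u_1,\dots,u_q\in\bR^d$ are non-zero and distinct up to sign, then no non-trivial linear combination of $\sigma_{u_1},\dots,\sigma_{u_q}$ is constant. In particular, $R_*=0$ if $x_1,\dots,x_n$ are non-zero and distinct up to sign.
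\end{lemma}
\begin{proof}
See Appendix \ref{app:whole}.
\end{proof}

\subsection{Illustration of Main Results}\label{sec:example}

Take $d=1$, $\sigma=\cos$ and the samples $(x_1,y_1)=(1,0)$, $(x_2,y_2)=(2,2)$. The single neuron $\theta'=(1,0)$ has constant output $1$ and residuals $1,-1$. Hence
\[
\tau_{\theta'}(w)=\cos w-\cos 2w=(1-\cos w)(1+2\cos w),\qquad
M_{\theta'}=\tfrac{2\pi}{3}\bZ,\qquad S_{\theta'}=2\pi\bZ .
\]
By the neuron test, $\theta'$ is critical. Up to order, the critical points of width two with output $1$ are
\[
\big((a,0),(1-a,0)\big),\quad a\in\bR,\qquad\text{and}\qquad \big((1,0),(0,w)\big),\quad w\in M_{\theta'} .
\]
Those of the second kind are saddles. Indeed, replacing $(0,w)$ by a nearby $(b,u)$ with $u\notin M_{\theta'}$ changes the loss by $2b\tau_{\theta'}(u)+O(b^2)$. The general results have the same shape.

\begin{thm}[branch geometry, informal]
Consider the non-global critical points that reduce to $\theta'$ when duplicate neurons are merged and silent ones deleted. Their closure is a finite union of products $\bR^N\times M_{\theta'}^l$, and $\dim M_{\theta'}\le d-1$.
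\end{thm}

\begin{thm}[saddles, informal]
Every non-global critical point with a silent neuron is a saddle. Hence the output of a non-global critical point is represented by saddles at every larger width.
\end{thm}

The example also shows two limits on what can be true. First, change $x_2$ to $-1$. The loss at $\theta'$ is still $2$, but $\tau_{\theta'}\equiv0$. So $M_{\theta'}=\bR$, and every parameter with output $1$ is a global minimum. Positive loss alone therefore implies neither the dimension bound nor the existence of saddles.

Second, with the original samples and width three, the lines
\begin{equation}\label{eq:lines}
L_u=\big\{\big((1,0),(b,u),(-b,u)\big):b\in\bR\big\},\qquad u\in 2\pi\bZ\setminus\{0\},
\end{equation}
consist of critical points with output $1$. For $b\ne0$ they reduce to $((1,0),(0,u))$ rather than to $\theta'$. Such cancelling groups are missing from \cite[Theorem 3.1]{ZZL}; Theorem \ref{thm:whole} accounts for them.

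\section{Operators that Preserve Criticality}

Suppose $\sigma$ is even or odd, say $\sigma(-z)=\chi\sigma(z)$ with $\chi=\pm1$. A \emph{flip} replaces one neuron $(a,w)$ by $(\chi a,-w)$, and we call $w$ and $v$ \emph{equivalent} if $v=\pm w$. If $\sigma$ is neither even nor odd, there are no flips and equivalent means equal. Flips and permutations of neurons are linear isometries that preserve the output. They therefore preserve loss and criticality.

\begin{defn}[strata]
Let $P=(t_0,\dots,t_r)$ with $0=t_0<\dots<t_r=m-l$, and call $B_j=\{t_{j-1}+1,\dots,t_j\}$ its $j$-th block. A parameter of width $m$ lies in $Q_P^{r,l}$ if exactly its first $t_r$ neurons are active, and two of these have equivalent input weights exactly when they lie in the same block.
\end{defn}

This is the explicit form of the strata given after \cite[Definition 4.2]{ZZL}.

\begin{defn}[embedding]
Let $\delta\in\bR^{t_r}$ sum to $1$ on each block, and let $\calI:\{1,\dots,l\}\to\{1,\dots,r\}$. For $\theta'=(a_j',w_j')_{j=1}^r$, the parameter $\iota_{\delta,\calI}(\theta')$ has the neuron $(\delta_ka_j',w_j')$ in position $k\in B_j$, and $(0,w'_{\calI(i)})$ in position $t_r+i$.
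\end{defn}

\begin{defn}[reduction]
Given $\theta\in Q_P^{r,l}$, flip every neuron $k\in B_j$ with $w_k\ne w_{t_j}$. Using the resulting output weights, set $\varphi_P(\theta)=\big(\sum_{k\in B_j}a_k,\ w_{t_j}\big)_{j=1}^r$.
\end{defn}

\begin{prop}\label{prop:ops}
Both $\iota_{\delta,\calI}$ and $\varphi_P$ preserve the output and send critical points to critical points.
\end{prop}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\section{Geometry and Saddles of Critical Sets}

\begin{defn}[branches]
Let $\calC_P^{r,l}(m)$ be the set of critical points of positive loss in $Q_P^{r,l}$. Let $\calC^{r,l}(m)$ be the union of these sets, over all $P$, and of their images under permutations of neurons.
\end{defn}

\subsection{Geometry of the Branches}

\begin{thm}[main theorem]\label{thm:main}
The following hold for all samples.
\begin{itemize}
\item[(a)] (covering) The critical points of width $m$ and positive loss form the disjoint union of the sets $\calC^{r,l}(m)$.
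\item[(b)] (structure) If all $\delta_k\ne0$, then $\iota_{\delta,\calI}(\calC^{r,0}(r))\subseteq\calC_P^{r,l}(m)$. The reduction $\varphi_P$ restricts to a map
\[
\varphi:\calC_P^{r,l}(m)\to\coprod_{r'=0}^r\calC^{r',r-r'}(r).
\]
For every $\theta'$, the set $\overline{\varphi^{-1}(\theta')}$ is a union of at most $2^{t_r-r}$ sets, each isometric to $\bR^{t_r-r}\times M_{\theta'}^l$.
\item[(c)] (dimension) The analytic set $M_{\theta'}$ has dimension at most $d-1$ if and only if $R(\theta')>R_*$. This holds whenever $\theta'$ is the reduction of a point that is not a global minimum. If $R_*=0$, it holds for every $\theta'$ of positive loss.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}\label{rem:repairs}
This is \cite[Theorem 5.1]{ZZL} with four repairs, each at a place where the printed version fails.
\begin{itemize}
\item[(i)] The dimension bound is false when $R(\theta')=R_*>0$, and Section \ref{sec:example} shows that this case occurs. Part (c) proves the bound in all other cases.
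\item[(ii)] The reduction in \cite{ZZL} adds output weights without flipping. For odd $\sigma$ it sends $((-1,-w),(1,w))$, whose output is $2\sigma_w$, to $(0,w)$. For all other $\sigma$ the two definitions agree.
\item[(iii)] If $\sigma(0)=0$, we give the active neurons with $w_k=0$ a block of their own. In \cite{ZZL} such neurons are excluded when $r>1$, so the strata there miss some parameters.
\item[(iv)] If some $\delta_k=0$, the embedded point has more than $l$ silent neurons. By continuity it still lies in the closure of $\calC_P^{r,l}(m)$.
\end{itemize}
\end{remark}

The next result is \cite[Theorem 5.2]{ZZL}, stated with the hypotheses that the proof there uses.

\begin{thm}[connectivity]\label{thm:conn}
Let $\theta\in\calC_P^{r,l}(m)$ and $\varphi(\theta)=(a_j',w_j')_{j=1}^r$.
\begin{itemize}
\item[(a)] If all $a_j'\neq0$ and $l<l_2\le m-r$, then $\overline{\calC_P^{r,l}(m)}$ meets $\calC^{r,l_2}(m)$. The $l_2-l$ newly silent neurons may be prescribed freely, provided that each block keeps an active neuron.
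\item[(b)] If $2\le 2q\le l$ and $S_\theta$ contains $r+q$ pairwise inequivalent points, then $\calC_P^{r,l}(m)$ meets the closure of $\calC_{P_2}^{r+q,l-2q}(m)$, where $P_2$ extends $P$ by $q$ blocks of size two.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

We now describe all critical points with a given output, correcting \cite[Theorem 3.1]{ZZL}.

\begin{thm}[critical set of an output]\label{thm:whole}
Let $\theta'$ be a critical point of width $r\le m$ whose output $f$ has no narrower representation. Write $M=M_{\theta'}$ and $S=S_{\theta'}$. Let $\calC_f$ be the set of critical points of width $m$ with output $f$.
\begin{itemize}
\item[(a)] $\calC_f$ is a union of sets isometric to products $\bR^N\times M^l$. Finitely many suffice if $S$ is finite, but not in general.
\item[(b)] Suppose each of the even and odd parts of $\sigma$ is zero or non-polynomial. Then $\calC_f$ is a finite union of non-empty pieces, each isometric to a product
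\[
\bR^{m-r-l-q}\times M^l\times\prod_{i=1}^q\sqrt{n_i}\,S ,
\]
where $n_1,\dots,n_q\ge2$ are the sizes of the cancelling groups. If $r<m$, any two pieces are joined by a chain of pieces in which consecutive ones meet.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:whole}.
\end{proof}

The activations in (b) are those treated in the proof of \cite[Lemma 3.1]{ZZL}. That lemma, which says that pairwise independent neurons are independent, can fail for others: the logistic sigmoid satisfies $\sigma_w+\sigma_{-w}=2\sigma_0$. None of our other results has this restriction.

\subsection{Saddles and Their Connectivity}

\begin{prop}[embedding saddles]\label{prop:strict}
Let $r<m$ and $\theta'=(a_j',w_j')_{j=1}^r\in\calC^{r,0}(r)$. Suppose that $\nabla^2\tau_{\theta'}(w_j')\ne0$ for some $j$ and $\|\sigma_{w_h'}\|\neq0$ for some $h$. Then some $\calC_P^{r,0}(m)$ contains a point with output $g_{\theta'}$ at which the Hessian of $R$ has eigenvalues of both signs.
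\end{prop}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

\begin{prop}[saddle branches]\label{prop:saddle}
A point of $\calC^{r,l}(m)$ with $l>0$ is a saddle if and only if its loss exceeds $R_*$. If $r<m$, every point of $\calC^{r,0}(m)$ with loss above $R_*$ is joined to a saddle by a segment of critical points with constant output. The output of a critical point of width $r\ge1$ with loss above $R_*$ is represented by a saddle at every width $m>r$.
\end{prop}
\begin{proof}
See Appendix \ref{app:cons}.
\end{proof}

\section{Conclusion}

Once the output of a two-layer network is fixed, the criticality equations decouple: silent neurons range over the zeros of $\tau$, and active neurons over its singular zeros. This accounts for the product structure of the branches. The function $\tau$ vanishes identically only when no network of any width does better, which accounts for the dimension bound and the saddles. For activations such as the sigmoid, when $S$ is infinite, we describe the full critical set of an output only as a possibly infinite union of products. A finite description in that case would have to include the additional linear relations among neurons.

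\begin{thebibliography}{99}
\bibitem{Bengio} Y.~Bengio, N.~Le Roux, P.~Vincent, O.~Delalleau and P.~Marcotte. Convex neural networks. \emph{NIPS}, 2005.
\bibitem{CB} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{DLS} T.~Ding, D.~Li and R.~Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327, 2026.
\bibitem{FA} K.~Fukumizu and S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. \emph{Neural Networks} 13:317--327, 2000.
\bibitem{HV} B.~D.~Haeffele and R.~Vidal. Global optimality in neural network training. \emph{CVPR}, 2017.
\bibitem{Liang} S.~Liang, R.~Sun, J.~D.~Lee and R.~Srikant. Adding one neuron can eliminate all bad local minima. arXiv:1805.08671, 2018.
\bibitem{LWW} Q.~Liu, L.~Wu and D.~Wang. Splitting steepest descent for growing neural architectures. arXiv:1910.02366, 2019.
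\bibitem{Mit} B.~S.~Mityagin. The zero set of a real analytic function. \emph{Mathematical Notes} 107:529--530, 2020.
\bibitem{Simsek} B.~\c{S}im\c{s}ek, F.~Ged, A.~Jacot, F.~Spadaro, C.~Hongler, W.~Gerstner and J.~Brea. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. \emph{ICML}, 2021.
\bibitem{ZZL} L.~Zhang, Y.~Zhang and T.~Luo. Geometry of critical sets and existence of saddle branches for two-layer neural networks. arXiv:2405.17501, 2024.
\bibitem{ZZL2} L.~Zhang, Y.~Zhang and T.~Luo. Uncovering critical sets of deep neural networks via sample-independent critical lifting. arXiv:2505.13582, 2025.
\bibitem{EP} Y.~Zhang, Z.~Zhang, T.~Luo and Z.-Q.~J.~Xu. Embedding principle of loss landscape of deep neural networks. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Appendix}

Section \ref{app:main} contains the entire proof of the main theorem.

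\subsection{The Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem:test}]
(a) For $\eta$ near $\theta$, the last term of \eqref{eq:id} is $O(|\eta-\theta|^2)$. So the gradient of $R$ with respect to the $k$-th neuron is $2\big(\tau_\theta(w_k),\,a_k\nabla\tau_\theta(w_k)\big)$.

(b) If $\tau_\theta\equiv0$, then \eqref{eq:id} gives $R(\eta)\ge R(\theta)$ for all $\eta$, so $R(\theta)=R_*$. Suppose instead that $\tau_\theta(u)\ne0$ for some $u$. By \eqref{eq:id}, adding the neuron $(b,u)$ changes the loss by
\begin{equation}\label{eq:add}
2b\,\tau_\theta(u)+b^2\|\sigma_u\|^2 .
\end{equation}
This takes both signs for arbitrarily small $b$, so $R(\theta)>R_*$. In this case $M_\theta$ is the zero set of a non-zero analytic function, and so has dimension at most $d-1$. (As in \cite{Mit}, each zero has finite order, so it lies on one of the countably many hypersurfaces $\{\partial^\alpha\tau_\theta=0,\ \nabla\partial^\alpha\tau_\theta\ne0\}$.)
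\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ops}]
Both operators only regroup the terms of the output, so they preserve it, and with it $M$ and $S$. Every input weight of the image is an input weight of the original, and every active one was active there. Apply Lemma \ref{lem:test}(a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) A parameter determines $l$, its number of silent neurons, and $r$, the number of equivalence classes of its active input weights. Sorting its neurons puts it in some $Q_P^{r,l}$.

(b) By Proposition \ref{prop:ops}, both operators preserve loss and criticality. If $\theta'\in\calC^{r,0}(r)$ and all $\delta_k\ne0$, then $\iota_{\delta,\calI}(\theta')\in Q_P^{r,l}$ by definition. The input weights of $\varphi_P(\theta)$ are pairwise inequivalent, so it lies in $\calC^{r',r-r'}(r)$, where $r'$ counts its active neurons.

Now let $\theta'=(a_j',w_j')_{j=1}^r$ have a non-empty fiber. The $w_j'$ are active input weights of any point of the fiber, so they lie in $S_{\theta'}$. Let $F$ be the set of parameters with
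\[
w_k=w_j'\ \ (k\in B_j),\qquad \sum_{k\in B_j}a_k=a_j'\ \ (1\le j\le r),\qquad (a_k,w_k)\in\{0\}\times M_{\theta'}\ \ (k>t_r).
\]
The middle equations define an affine space $A\subseteq\bR^{t_r}$ of dimension $t_r-r$. Thus $F$ is closed and isometric to $\bR^{t_r-r}\times M_{\theta'}^l$.

Let $F^\circ$ be the part of $F$ where $a_1,\dots,a_{t_r}\ne0$. By Lemma \ref{lem:test}(a), $F^\circ$ is exactly the part of the fiber on which $\varphi_P$ performs no flip. The fiber is therefore the union of the images of $F^\circ$ under the sets of flips that $\varphi_P$ can perform. These involve only neurons $k\in B_j\setminus\{t_j\}$ with $w_j'\ne0$, so there are at most $2^{t_r-r}$ of them. In particular $F^\circ\neq\emptyset$. Hence no coordinate hyperplane contains $A$, and $\overline{F^\circ}=F$. Taking closures proves the claim.

(c) This is Lemma \ref{lem:test}(b), since reduction preserves the loss.
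\end{proof}

\subsection{Connectivity and Saddles}\label{app:cons}

\begin{proof}[Proof of Theorem \ref{thm:conn}]
(a) Take a point of the set $F$ above in which each $a_j'$ is shared equally among the neurons of $B_j$ that are to remain active.

(b) Choose $q$ pairwise inequivalent points $u_i\in S_\theta$, none equivalent to any $w_j'$. Replace the first $2q$ silent neurons of $\theta$ by the pairs $(\varepsilon,u_i),(-\varepsilon,u_i)$. The output is unchanged, and the point is critical by Lemma \ref{lem:test}(a). It lies in $\calC_{P_2}^{r+q,l-2q}(m)$ for $\varepsilon\ne0$, and in $\calC_P^{r,l}(m)$ for $\varepsilon=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strict}]
Choose $v$ with $\lambda=v^\TT\nabla^2\tau_{\theta'}(w_j')v\ne0$. Split neuron $j$ into $m-r+1$ copies. Give one copy the output weight $b\notin\{0,a_j'\}$, and let the others share $a_j'-b$ equally. The result lies in some $\calC_P^{r,0}(m)$. Since $w_j'\in S_{\theta'}$, identity \eqref{eq:id} shows that moving the input weight of that copy by $tv$ changes the loss by
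\[
(\lambda b+cb^2)\,t^2+O(t^3),\qquad c=\sum_i\sigma'(x_i^\TT w_j')^2(x_i^\TT v)^2 .
\]
Fix a small $b$ with $\lambda b+cb^2<0$. This gives a direction of negative curvature. Adding $t$ to the output weight of a neuron at $w_h'$ changes the loss by $t^2\|\sigma_{w_h'}\|^2$, which gives a direction of positive curvature.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:saddle}]
A point with loss $R_*$ is a minimum. Let $\theta$ be critical, with $R(\theta)>R_*$ and a silent neuron $(0,w)$. By Lemma \ref{lem:test}(b) there are $u\notin M_\theta$ arbitrarily near $w$. Replacing $(0,w)$ by $(b,u)$ changes the loss by \eqref{eq:add}, which takes both signs for arbitrarily small $b$. So $\theta$ is a saddle.

If $\theta\in\calC^{r,0}(m)$ and $r<m$, then, after a flip if necessary, two neurons have the same input weight. Transfer the output weight of one linearly to the other. The output is constant and all input weights lie in $S_\theta$, so the segment consists of critical points. Its endpoint has a silent neuron.

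For the last claim, append $m-r$ silent neurons at an existing input weight. The result is critical by Lemma \ref{lem:test}(a).
\end{proof}

\subsection{The Critical Set of an Output}\label{app:whole}

\begin{proof}[Proof of Lemma \ref{lem:ind}]
We use the dominant-term argument, as in \cite{ZZL}. Suppose $\sum_ic_i\sigma_{u_i}$ is constant, with the zero coefficients discarded. Choose $v$ so that the numbers $p_i=u_i^\TT v$ have distinct non-zero absolute values, and let $|p_1|$ be the largest. Differentiating along $v$ at the origin gives $\sigma^{(s)}(0)\sum_ic_i(p_i/p_1)^s=0$ for all $s\geq1$. Infinitely many $\sigma^{(s)}(0)$ are non-zero, and letting $s\to\infty$ along them gives $c_1=0$, a contradiction.

Taking $u_i=x_i$ shows that no non-zero vector is orthogonal to all the vectors $(\sigma(w^\TT x_i))_{i=1}^n$, $w\in\bR^d$. They span $\bR^n$, so some network fits the samples exactly.
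\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}(a)]
Choose $I\subseteq\{1,\dots,m\}$ and weights $w_k\in S$ for $k\in I$. Require $\sum_{k\in I}a_k\sigma_{w_k}=f$, which is an affine condition on $(a_k)_{k\in I}$, and $(a_k,w_k)\in\{0\}\times M$ for $k\notin I$. The resulting set is empty or isometric to some $\bR^N\times M^{m-|I|}$. By Lemma \ref{lem:test}(a), these sets have union $\calC_f$. There are finitely many if $S$ is finite.

For the negative claim, take the example of Section \ref{sec:example} with $m=3$. Suppose $\calC_f$ is a finite union of isometric copies of products $\bR^N\times M^l$. Isometries between subsets of Euclidean spaces are restrictions of affine maps. So each copy is a countable union of parallel $N$-planes, and if $l\ge1$ each plane has another at distance $2\pi/3$. Input weights are constant on each plane, since $M$ is discrete.

Fix a line $L_u$ from \eqref{eq:lines}. One of the countably many planes contains two of its points, and hence all of it. That plane equals $L_u$, because $L_u$ contains every point of $\calC_f$ with input weights $(0,u,u)$. Suppose a parallel line in $\calC_f$ lies at distance $2\pi/3$. It has points where neurons $2$ and $3$ are active, so $w_2,w_3\in2\pi\bZ$, and thus $w_2=w_3=u$. The output $1$ then forces $w_1=0$, so the line is $L_u$, a contradiction. Hence $l=0$ and the copy is $L_u$ itself. This is impossible for infinitely many $u$.
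\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:whole}(b)]
First, non-zero functions $\sigma_u$ with pairwise inequivalent $u$ are linearly independent. For even or odd $\sigma$ this follows from Lemma \ref{lem:ind}, as $\sigma_0$ is constant. Otherwise, apply that lemma to the even and odd parts of a relation $\sum_uc_u\sigma_u=0$. It gives $c_u+c_{-u}=c_u-c_{-u}=0$ for $u\ne0$, and then $c_0\sigma_0=0$.

Write $\theta'=(a_j',w_j')_{j=1}^r$. By minimality, each $a_j'\sigma_{w_j'}$ is non-zero and the $w_j'$ are pairwise inequivalent. Partition $\{1,\dots,m\}$ into non-empty sets $B_1,\dots,B_r$, sets $D_1,\dots,D_q$ of sizes $n_i\ge2$, a set $E$ of size $l$, and a set $Z$. Allow $Z\ne\emptyset$ only if $\sigma(0)=0$ and $0\in S$. Impose the conditions
\[
\begin{array}{ll}
\text{on }B_j:\ \ w_k=w_j',\ \ \sum a_k=a_j'; &\qquad \text{on }E:\ \ a_k=0,\ \ w_k\in M;\\[3pt]
\text{on }D_i:\ \ w_k=u_i\text{ for some }u_i\in S,\ \ \sum a_k=0; &\qquad \text{on }Z:\ \ w_k=0.
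\end{array}
\]
The pieces are the non-empty sets so defined and their images under flips. They have the stated form, since the diagonal of $S^{n_i}$ is isometric to $\sqrt{n_i}\,S$. They lie in $\calC_f$ by Lemma \ref{lem:test}(a).

Conversely, let $\theta\in\calC_f$. Flip neurons so that equivalent active weights coincide, and equal $w_j'$ when equivalent to it. Put the silent neurons in $E$ and the active ones with $\sigma_{w_k}\equiv0$ in $Z$. Group the rest by input weight. By independence, the output weights at $w_j'$ sum to $a_j'$, and those of every other group sum to zero. By Lemma \ref{lem:test}(a), $\theta$ lies in a piece.

Call a piece \emph{basic} if $l=m-r$. It is determined by the positions and flips of its $r$ active neurons. Every piece meets a basic one: put all of $a_j'$ on one neuron of $B_j$, and set all other output weights to zero. Moving an active neuron of a basic piece to a silent position, with or without a flip, gives another basic piece. Both meet the piece in which the two positions form one set $B_j$. If $r<m$, a silent position is always available, and these moves connect all basic pieces.
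\end{proof}

\end{document}
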